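\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate,natbib,fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\title{Globally-centered return times and the exact cost\\ of certifying parallel MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Markov chains are started from dispersed values in the hope that their agreement implies accuracy. We determine what this practice can guarantee and at what cost. Suppose only that the target is invariant and is at most $K$ times the starting distribution. We center all chains at a common value and stop each one when its partial sum first falls below an independent uniform level. If all chains stop, a bound on the mean of a bounded function is certified, with finite-sample error probability at most $\alpha$ for every kernel. For a polynomially ergodic chain with asymptotic variance $\sigma^2$, a certificate with margin $\Delta$ takes at most $(2+o(1))K\sigma^2\log(1/\alpha)/\Delta^2$ draws on average. For every $K>1$ and every such kernel, no valid rule based on the output has a smaller constant when the chains happen to start in stationarity. Moreover, every valid rule needs both order $1/\Delta$ chains and one chain of length of order $1/\Delta^2$. Rules that use chains of equal length, such as those based on $\hat R$ or effective sample size, therefore need order $\Delta^{-3}$ draws to be valid. Fixed-width and multivariate certificates are also given.
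\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to run Markov chain Monte Carlo (MCMC) is to start several chains from dispersed values and stop when they agree. \citet{gelman1992} recommended this design, while \citet{geyer1992} argued for one long run. \citet{agarwal2020} showed that it matters how the chains are compared. Centering each chain at its own mean hides slow mixing. Centering at the global mean exposes it, and in their experiments this protects against stopping too early. Their theory fixes the sampler and lets the run length grow, as does the usual theory of stopping rules \citep{glynn1992,jones2006,vats2019}. In that limit the two centerings are equivalent. We ask whether dispersed parallel chains can give a finite-sample guarantee against early termination, and what the cheapest such guarantee costs.

Let $F$ be a target distribution on a space $\X$ with a countably generated $\sigma$-field, and let $P$ be an $F$-invariant kernel. For $s=1,2,\dots$, let $\{X_{s,t}\}_{t\ge1}$ be independent chains with kernel $P$ and starting distribution $\nu$. For $g:\X\to[0,1]$, write $Y_{s,t}=g(X_{s,t})$ and $\mu=F(g)$, where $F(f)=\int f\,dF$. We call $(F,P,\nu,g)$ a \emph{sampler}, and drop the index $s$ when discussing one chain. The autocovariances and, when the series converges, the asymptotic variance are
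\[
\Upsilon(k)=\Cov_F(Y_1,Y_{1+k}),\qquad \sigma^2=\Upsilon(0)+2\sum_{k\ge1}\Upsilon(k).
\]

Some assumption is unavoidable, since output alone cannot reveal a region that no chain visits. See \citet{asmussen1992}, \citet{smola2026} and \citet{brown2026} for impossibility results. Finite-sample guarantees are available given drift constants \citep{latuszynski2011}, a spectral gap \citep{gyori2016}, or a finite state space that can be explored completely \citep{hsu2019}. \citet{margossian2025} prove that dispersed starts make their nested $\hat R$ reliable for a Gaussian Langevin diffusion. The closest earlier work is \citet{bandyopadhyay2001}. They start reversible chains of equal length from \emph{exact} draws from $F$ and compare each chain with a pilot global mean. Their interval is valid at any speed of mixing, and reaches width $\Delta$ after order $\Delta^{-2}\log^2(1/\Delta)$ relaxation times.

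We assume neither exact draws nor reversibility. We only suppose that $F\le K\nu$ for a stated constant $K$, which is a quantitative form of Gelman and Rubin's overdispersion. We propose a rule that certifies a claim $\mu<v$ with error probability at most $\alpha$, whatever the kernel. If in fact $\mu=v-\Delta$ and the chain is polynomially ergodic, its expected number of draws is at most
\begin{equation}\label{eq:main}
(1+o(1))\,\frac{2K\sigma^2\log(1/\alpha)}{\Delta^2}\qquad\text{as }\Delta\to0.
\end{equation}
The rule does not know or estimate $\sigma^2$. For every $K>1$ we prove a matching lower bound at every such kernel, including the constant. Independent normal data with known variance require $2\sigma^2\log(1/\alpha)/\Delta^2$ draws \citep{wald1947}. Thus the price of knowing nothing about mixing is exactly the factor $K$.

We also show that both sides of the 1992 debate asked for something necessary. A valid rule must use many runs, and it must use a long run. Chains of equal length can meet both requirements only at a cost of order $\Delta^{-3}$. Our rule avoids this cost by letting the run lengths be very unequal.

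\subsection{Demonstrative example}

Suppose that $F$ gives mass $0.96$ to a region where the output behaves like fair coin flips, and mass $0.04$ to a trap where $g=1$. Then $\mu=0.52$. Suppose that the regions do not communicate during the simulation, and that $\nu$ gives the trap half its correct weight, so that $K=2$. Four chains all miss the trap with probability $0.98^4\approx0.92$. They then agree on the value $0.5$, with error bars that shrink as the run continues.

Take $\alpha=0.05$ and $\Delta=0.02$. Our rule starts $600$ chains and certifies the false claim $\mu<0.52$ with probability at most $0.05$. If there is no trap, it certifies the claim after at most $8100$ draws on average, by Theorem~\ref{th:upper}(b). About three quarters of the chains stop after a single draw. A user who knew the output to be independent coin flips would still need about $3740$ draws.

\section{Globally-centered return times}\label{sec:return}

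Validity of all our rules rests on the following condition alone.

\begin{ass}\label{ass:disp}
For a known $K\ge1$, $F(A)\le K\nu(A)$ for every measurable set $A$.
\end{ass}

The condition passes from $\nu$ to $\nu P^w$, so discarding $w$ draws preserves it. We never evaluate a density of $\nu$, which may be the intractable law produced by a warm-up phase. Section~\ref{ex:mix} gives an example.

Fix a center $u\ge0$, common to all chains. Let $U_s$ be independent uniform variables on $(0,1)$, independent of the chains. The \emph{return time} of chain $s$ is
\begin{equation}\label{eq:T}
T_s=\inf\Big\{n\ge1:\ \sum_{t=1}^n(Y_{s,t}-u)\le U_s\Big\}.
\end{equation}
In Section~\ref{sec:width}, $u$ is the global mean of a pilot run plus a small margin. Locally-centered partial sums, as in the cusum plots of \citet{yu1998}, always come back to zero at the end of the run. Sums about a common center need not come back, so their return carries information.

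Let $W_0=0$ and $W_n=(W_{n-1}+Y_n-u)^+$. All proofs are in the appendix.

\begin{theorem}\label{th:ballot}
For every $F$-invariant kernel and every $n\ge1$,
\[
\Prob_F(T>n)=\E_FW_n-\E_FW_{n-1}\ \ge\ \mu-u .
\]
Consequently, under Assumption~\ref{ass:disp},
\begin{equation}\label{eq:safe}
\Prob_\nu(T_1,\dots,T_m\text{ are all finite})\le\exp\{-m(\mu-u)/K\}.
\end{equation}
\end{theorem}

The first display is a form of the ballot theorem for stationary sequences \citep{takacs1967,kallenberg1999}. Its proof is the calculation that \citet{garsia1965} used for the maximal ergodic lemma. The uniform level turns that calculation into an exact formula for a stopping time, which is why no constant is lost in \eqref{eq:main}.

\begin{remark}\label{rem:slack}
Suppose only that $F(A)\le K\nu(A)+\delta$ for all $A$. Integrating over level sets gives $F(f)\le K\nu(f)+\delta$ for $0\le f\le1$. Hence \eqref{eq:safe} holds with $\mu-u-\delta$ in place of $\mu-u$.
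\end{remark}

\begin{remark}
The return times do not depend on $K$. If all of $m$ prespecified chains return, one may report $\mu<u+K\log(1/\alpha)/m$ as a function of $K$. This shows how badly $\nu$ must under-represent part of the target to overturn a conclusion.
\end{remark}

The next condition is used only to evaluate cost. The user need not verify it or know its constants. We write $\|\cdot\|_{\TV}$ for the supremum over measurable sets.

\begin{ass}\label{ass:erg}
For some $\xi>1$, $\int\|P^n(x,\cdot)-F\|_{\TV}\,\nu(dx)=O(n^{-\xi})$.
\end{ass}

Under both assumptions the coefficients $\beta_n=\int\|P^n(x,\cdot)-F\|_{\TV}\,F(dx)$ are summable. Then $\sigma^2$ is finite and $h=\sum_{k\ge1}(P^kg-\mu)$ converges in $L^1(F)$. Define
\[
\tau(\epsilon)=\inf_{a\ge0}\big\{a+F\big((h-a)^+\big)/\epsilon\big\}.
\]
Integrability of $h$ gives $\epsilon\tau(\epsilon)\to0$ as $\epsilon\to0$. For a uniformly ergodic chain, $\tau(\epsilon)\le\sup h$, which is at most of the order of the mixing time.

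\begin{theorem}\label{th:length}
Let Assumptions~\ref{ass:disp} and~\ref{ass:erg} hold, and let $u\ge\mu+\epsilon$ with $\epsilon>0$. Then
\[
\E_FT\le1+\frac{\sigma^2}{2\epsilon}+\tau(\epsilon).
\]
\end{theorem}

By Theorem~\ref{th:ballot}, $\E_FT-1$ is the mean workload of a queue fed by the chain. For independent draws $\tau=0$, and Theorem~\ref{th:length} is then the inequality of \citet{kingman1962}. Correcting his argument by a solution of Poisson's equation is a known device in queueing theory; see, for example, \citet{grosof2024}.

\section{Certifying a mean}\label{sec:cert}

A \emph{rule} sees a sampler only through the values $Y_{s,t}$. At each step it uses the values seen so far and its own random numbers to choose an action: start a new chain from $\nu$, advance an existing chain by one draw, or halt. On halting it may or may not \emph{certify} the claim $\mu<v$. Its cost $N$ is the total number of draws, including discarded ones.

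Fix $K$ and $\alpha\in(0,1)$. A rule is \emph{honest} for $v$ if it certifies with probability at most $\alpha$ for every sampler, on any state space, that satisfies Assumption~\ref{ass:disp} and has $\mu\ge v$. It is honest \emph{over a class} if this is required only of samplers in that class.

\subsection{The return-time rule}

Algorithm~\ref{alg:one} is tuned to succeed when $\mu\le v-\Delta$. Each chain stores only its running sum and its uniform level.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$K$, $\alpha$, margin $\Delta>0$, threshold $v\ge\Delta/2$, warm-up $w\ge0$, budget $B\le\infty$}
Set $u=v-\Delta/2$ and $m=\lceil2K\log(1/\alpha)/\Delta\rceil$.\;
Start $m$ chains from $\nu$ and discard the first $w$ draws of each.\;
Run each chain until its return time \eqref{eq:T}, using at most $B$ further draws in total.\;
Certify $\mu<v$ if all $m$ chains have returned.\;
\caption{Return-time rule}\label{alg:one}
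\end{algorithm}

\subsection{Theoretical results}

\begin{theorem}\label{th:upper}
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:one} is honest for every choice of $\Delta$, $w$ and $B$.
\item Let $\nu=F$, let Assumption~\ref{ass:erg} hold, and let $v\ge\mu+\Delta$. With $w=0$ and $B=\infty$, the rule certifies with probability one, and
\[
\E N\le\Big\lceil\frac{2K\log(1/\alpha)}{\Delta}\Big\rceil\Big(1+\frac{\sigma^2}{\Delta}+\tau(\Delta/2)\Big).
\]
\item Let Assumptions~\ref{ass:disp} and~\ref{ass:erg} hold, and let $v\ge\mu+\Delta$. Take $w=\lceil1/(\Delta\log(1/\Delta))\rceil$ and $B=\Delta^{-2}\log(1/\Delta)$. As $\Delta\to0$, the rule certifies with probability tending to one, and
\[
\limsup_{\Delta\to0}\Delta^2\,\E N\le2K\sigma^2\log(1/\alpha).
\]
\end{enumerate}
\end{theorem}

The converse holds at each kernel separately. The competing rule may be tailored to that kernel, and it need only be honest over well-behaved samplers. Let $\kl(x,y)$ be the Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$, so that $\kl(1,\alpha)=\log(1/\alpha)$.

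\begin{theorem}\label{th:lower}
Let $K>1$. Fix a sampler with $\nu=F$ that satisfies Assumption~\ref{ass:erg} and has $\sigma^2>0$. For each $\Delta$, take a rule that is honest for $v=\mu+\Delta$ over uniformly ergodic samplers. Suppose that on the fixed sampler it certifies with probability at least $\gamma-o(1)$, where $\alpha<\gamma\le1$. Then
\[
\liminf_{\Delta\to0}\Delta^2\,\E N\ge2K\sigma^2\kl(\gamma,\alpha).
\]
If $P$ is reversible, honesty over reversible uniformly ergodic samplers is enough.
\end{theorem}

With $\gamma=1$, Theorems~\ref{th:upper} and~\ref{th:lower} match. The cost \eqref{eq:main} is attained from every starting distribution that satisfies the two assumptions, and it cannot be improved at $\nu=F$.

\begin{remark}
The condition $K>1$ is needed in Theorem~\ref{th:lower}. If $K=1$, the rule knows that its starting values are exact draws. It can then restart at every step and replace $\sigma^2$ by $\Upsilon(0)$.
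\end{remark}

\subsection{Many runs and one long run}

Let $M$ be the number of chains that a rule starts, $n_{\max}$ the length of the longest, and $\mathcal C$ the event that it certifies. Put $c_K=\min(\sqrt K-1,1)^2/16$.

\begin{theorem}\label{th:shape}
Let $K>1$ and fix a sampler as in Theorem~\ref{th:lower}. For all small $\Delta$, every rule that is honest for $v=\mu+\Delta$ over uniformly ergodic samplers has the following properties.
\begin{enumerate}[(a)]
\item $\Prob\big(\mathcal C,\ M\le K(1-\mu)/(2\Delta)\big)\le2\alpha$.
\item $\Prob\big(\mathcal C,\ n_{\max}\le c_K\sigma^2/\Delta^2\big)\le\alpha$.
\item If all chains have the same length whenever the rule certifies, then
\[
\Prob\Big(\mathcal C,\ N\le\frac{c_KK(1-\mu)\sigma^2}{2\Delta^3}\Big)\le3\alpha .
\]
\end{enumerate}
Suppose instead that $P$ is reversible and the rule is honest only over reversible uniformly ergodic samplers. Then (a) still holds. Part (c) holds in the form $\Prob\big(\mathcal C,\ N\le c\Delta^{-3}/\log(1/\Delta)\big)\le3\alpha+o(1)$, where $c>0$ depends only on $K$ and the sampler.
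\end{theorem}

Part (c) allows the number of chains and their common length to depend on the data. It covers every calibration of $\hat R$ and of the effective sample size (ESS) computed from the $Y_{s,t}$, with local or global centering. It does not contradict their asymptotic validity for a fixed sampler.

Part (b) limits what parallel hardware can do. However many independent chains are run, an honest certificate takes order $\sigma^2/\Delta^2$ sequential steps. By \citet{bandyopadhyay2001}, neither this obstruction nor the exponent $3$ is present for reversible chains with exact starts. Both appear, up to a logarithm in the reversible case, as soon as $K>1$.

\begin{remark}
The exponent $3$ is attained. Run $\lceil16K\log(1/\alpha)/\Delta\rceil$ chains for $n$ steps each, and count those with $T>n$ for $u=v-\Delta/2$. If the claim is false, each chain is counted with probability at least $\Delta/(2K)$, by Theorem~\ref{th:ballot}. On the fixed sampler this probability is at most $\E_FT/n$, which is below $\Delta/(16K)$ for some $n=O(\Delta^{-2})$. The binomial test in the proof of Theorem~\ref{th:vector} separates the two cases.
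\end{remark}

\section{Fixed-width stopping}\label{sec:width}

Often there is no threshold in advance, and the goal is an estimate with error below $\Delta$. Algorithm~\ref{alg:two} proposes the global mean of a pilot run and tries to certify it from both sides. Here $0<\alpha,\Delta<1/e$, $\lambda=\log(1/\alpha)$, and $w$ is as in Theorem~\ref{th:upper}(c). Every step uses fresh chains.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$K$, $\alpha$, $\Delta$}
\For{$j=1,2,\dots$}{
Set $m_j=\lceil2K(\lambda+j)/\Delta\rceil$, $w_j=2^jw$, $n_j=\lceil2^j/(\Delta\sqrt\lambda)\rceil$ and $B_j=2^j\lambda^{1/4}m_j/\Delta$.\;
Run $m_j$ chains. From each, discard $w_j$ draws and keep the next $n_j$. Let $\bar{\bar Y}$ be the global mean of the kept values.\;
Run Algorithm~\ref{alg:one} on $g$ with $v=\bar{\bar Y}+\Delta$, and on $1-g$ with $v=1-\bar{\bar Y}+\Delta$. In both, use margin $\Delta$, level $\alpha e^{-j}$, warm-up $w_j$ and budget $B_j$.\;
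If both certify, stop and return $\hat\mu=\bar{\bar Y}$.\;
}
\caption{Globally-centered fixed-width rule}\label{alg:two}
\end{algorithm}

\begin{theorem}\label{th:width}
\begin{enumerate}[(a)]
\item For every sampler satisfying Assumption~\ref{ass:disp}, the probability that Algorithm~\ref{alg:two} stops with $|\hat\mu-\mu|\ge\Delta$ is at most $\alpha$.
\item If Assumption~\ref{ass:erg} also holds, it stops with probability one, and
\[
\limsup_{\alpha\to0}\ \limsup_{\Delta\to0}\ \frac{\Delta^2\,\E N}{\log(1/\alpha)}\le4K\sigma^2 .
\]
\item Let $K>1$ and $\alpha<1/4$. On a sampler as in Theorem~\ref{th:lower}, any family of rules that has property (a) and stops with probability one satisfies $\liminf_{\Delta\to0}\Delta^2\,\E N\ge K\sigma^2\log(1/(4\alpha))$.
\end{enumerate}
\end{theorem}

For small $\alpha$, a stopping rule based on the central limit theorem uses about $2\sigma^2\log(1/\alpha)/\Delta^2$ draws. A finite-sample guarantee therefore costs asymptotically at most $2K$ times as many.

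\subsection{Multivariate means}

A related rule handles all coordinates at once. Let $g:\X\to\mathbb R^p$, let $\|\cdot\|$ be any norm, and let $c$ be a fixed center, such as a pilot global mean. Scale so that $\|g(x)-c\|\le1$ for all $x$, and let $0<\Delta\le1$. Write $\bar Y_n$ for the mean of the first $n$ values of a chain.

Choose tuning constants $A\ge1$ and $\omega>0$. For $r>\Delta/2$, let $n(r)$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $4\omega^2r^{-2}\log(32AKr^2/\Delta^2)$. Draw $m=\lceil16K\log(1/\alpha)/\Delta\rceil$ independent uniform variables $U_s$. For each $U_s>\Delta/2$, run a chain for $n(U_s)$ steps and \emph{flag} it if its mean is farther than $U_s$ from $c$. Certify $\|\mu-c\|<\Delta$ if at most $m\Delta/(4K)$ chains are flagged.

\begin{theorem}\label{th:vector}
Let Assumption~\ref{ass:disp} hold. For any $A$ and $\omega$, this rule certifies with probability at most $\alpha$ whenever $\|\mu-c\|\ge\Delta$, and
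\[
\E N\le m\big\{1+16\omega^2(2+\log(8AK))/\Delta\big\}.
\]
If $\|\mu-c\|\le\Delta/4$ and $\Prob_\nu(\|\bar Y_n-\mu\|>x)\le Ae^{-nx^2/\omega^2}$ for all $n$ and $x>0$, it certifies with probability at least $1-\alpha$.
\end{theorem}

For the maximum norm, $g$ with values in $[0,1]^p$ and a uniformly ergodic kernel, the tail condition holds with $A=4p$ and $\omega$ depending only on $P$ (Section~\ref{app:vector}). The cost then grows only like $\log p$. Poor tuning can prevent a certificate, but it does not affect validity.

\section{Examples}\label{sec:examples}

\subsection{Modes with unknown weights}\label{ex:mix}

Let $F=\sum_{i=1}^k\pi_iF_i$, with unknown weights $\pi_i$. Suppose that a short warm-up from the $i$th mode has a law $\nu_i$ with $\|\nu_i-F_i\|_{\TV}\le\delta$. Start each chain from a uniformly chosen mode, so that $\nu=k^{-1}\sum_i\nu_i$. Then
\[
F(A)\le\sum_i\pi_i\nu_i(A)+\delta\le k\nu(A)+\delta .
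\]
By Remark~\ref{rem:slack}, Algorithm~\ref{alg:one} with $K=k$ gives a valid certificate that $\mu<v+\delta$. This needs the locations of the modes and mixing within each mode. It needs nothing about the weights or the rate of travel between modes.

\subsection{A slowly refreshing chain}

Let $P$ draw a new state from $F$ with probability $q$ and otherwise stay where it is. Then $h=(1-q)(g-\mu)/q$ and $\sigma^2=(2-q)\Upsilon(0)/q$. From stationary starts, Theorem~\ref{th:upper}(b) gives
\[
\E N\le\Big\lceil\frac{2K\log(1/\alpha)}{\Delta}\Big\rceil\Big(\frac{\sigma^2}{\Delta}+\frac1q\Big)
\]
for all $q$ and $\Delta$. This has the form of the sample size in Bernstein's inequality with a known mixing time $1/q$, although the rule is never told $q$.

\subsection{Autocovariance plots}

The windows $(X_t,\dots,X_{t+k})$ form a Markov chain that satisfies Assumption~\ref{ass:disp} with the same $K$. Apply Theorem~\ref{th:vector} in the maximum norm to $(Y_t,Y_t^2,Y_tY_{t+1},\dots,Y_tY_{t+k})$. Errors below $\Delta$ in these means give errors below $3\Delta$ in $\Upsilon(0),\dots,\Upsilon(k)$. This yields a simultaneous band for a globally-centered autocovariance plot, valid at any speed of mixing.

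\section{Discussion}\label{sec:discussion}

Dispersed starting values suffice for a finite-sample guarantee on an MCMC estimate, and the optimal one-sided guarantee costs $K$ times the classical sequential sample size. Reaching this cost requires a change in how the simulation is run. No statistic of the output of independent chains of equal length can do it.

The results have limits. The constant $K$ must be supplied, so a mode that $\nu$ misses entirely remains undetectable. The function $g$ must be bounded, although rescaling shows that its range does not enter the leading term \eqref{eq:main}. The two-sided constant in Theorem~\ref{th:width} is determined only within a factor of four. Finally, the lower bounds concern rules that see the values of $g$ along independently started chains. They do not cover couplings, evaluations of the target density, or several runs from one starting value as in \citet{margossian2025}. It would be useful to know whether such designs can improve on \eqref{eq:main}.

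\appendix
\section{Theoretical results}

\subsection{Preliminaries}

The four lemmas below are used only for the lower bounds. We regard $\Prob_F$ as a law on $\X^\N$ and write $\F_n=\sigma(X_1,\dots,X_n)$. The first lemma lets us build alternatives as laws on paths.

\begin{lemma}\label{lem:realize}
Let $Q$ and $Q'$ be probability laws on $\X^\N$ with $Q$ stationary, $Q\le KQ'$ and $\E_QY_1\ge v$. Take a rule that is honest for $v$ over uniformly ergodic samplers. When its chains are independent with law $Q'$, it certifies with probability at most $\alpha$. If $Q$ is the law of a reversible Markov chain, honesty over reversible uniformly ergodic samplers is enough.
\end{lemma}

\begin{proof}
Take the state space $\X^\N$, target $Q$, starting distribution $Q'$, the shift as kernel, and $g$ of the first coordinate as output. This sampler satisfies Assumption~\ref{ass:disp}, has mean at least $v$, and has the required output law.

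In the reversible case, take instead the disjoint union of $\X$ and $\X^\N$. On $\X$ use the kernel of $Q$, and on $\X^\N$ use the shift. The target is the marginal $F_Q$ of $Q$, placed on $\X$. Detailed balance holds because $\X^\N$ has target mass zero. Start from $F_Q/K$ on $\X$ plus $Q'-Q/K$ on $\X^\N$. Again Assumption~\ref{ass:disp} holds and the output has the required law.

In either case, modify the kernel so that with probability $\delta$ it draws afresh from the target. This preserves invariance and reversibility, and makes the kernel uniformly ergodic. It changes the probability of certifying within $N_0$ draws by at most $N_0\delta$. Apply honesty, let $\delta\to0$, and then let $N_0\to\infty$.
\end{proof}

Next we perturb a chain inside blocks while preserving the law of the block endpoints. Let $b\ge1$, and let $f:\X^{b+1}\to[-1,\infty)$ be bounded with
\begin{equation}\label{eq:bridge}
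\E_F[f(X_0,\dots,X_b)\mid X_0,X_b]=0 .
\end{equation}
For $r\in\{1,\dots,b\}$, start a stationary chain at time $r-b$. For each $j\ge0$, reweight its law up to time $r+jb$ by
\[
\prod_{i=0}^j\big\{1+f(X_{r+(i-1)b},\dots,X_{r+ib})\big\}.
\]
These laws are consistent by \eqref{eq:bridge}. Let $Q^r$ be the resulting law of $(X_t)_{t\ge1}$.

\begin{lemma}\label{lem:block}
The law $Q=b^{-1}\sum_{r=1}^bQ^r$ is stationary, and
\[
\E_QY_1=\mu+b^{-1}\,\E_F\Big[f(X_0,\dots,X_b)\sum_{t=1}^bY_t\Big].
\]
\end{lemma}

\begin{proof}
Under the reweighted law, each block is generated from its left endpoint by the same kernel. By \eqref{eq:bridge}, the endpoints still form a stationary chain with kernel $P^b$ and marginal $F$. Hence the sequence of blocks is stationary. A shift by one step therefore maps $Q^r$ to $Q^{r-1}$, where $Q^0=Q^b$, and so preserves $Q$. As $r$ varies, time $1$ occupies each of the positions $1,\dots,b$ of the first block once. This gives the mean.
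\end{proof}

Put $S=\sum_{t=1}^b(Y_t-\mu)$ and $Z=S-\E_F[S\mid X_0,X_b]$. Then $|Z|\le b$, and $Z$ satisfies \eqref{eq:bridge}. This centering at both endpoints was studied by \citet{peligrad2020}.

\begin{lemma}\label{lem:Z}
If $\sum_n\beta_n<\infty$ and $\sigma^2>0$, then $\E_FZ^2/b\to\sigma^2$, and $\E_F|Z|\ge\sigma\sqrt b/2$ for all large $b$.
\end{lemma}

\begin{proof}
Let $e_t=\E_F[Y_t-\mu\mid X_0,X_b]$, so $|e_t|\le1$. The law of $(X_0,X_t,X_b)$ is within $\beta_t+\beta_{b-t}$ of $F^{\otimes3}$ in total variation. The function $\operatorname{sgn}(e_t)(Y_t-\mu)$ is bounded by one and has mean zero under $F^{\otimes3}$. Since $\beta_n$ is nonincreasing, $\E_F|e_t|\le4\beta_{\min(t,b-t)}$. Each value of $\min(t,b-t)$ occurs at most twice, so by Kronecker's lemma
\[
\E_F(S-Z)^2\le\sum_{t,t'=1}^b\min(\E_F|e_t|,\E_F|e_{t'}|)\le16\sum_{k=0}^b(2k+1)\beta_k=o(b).
\]
As $\E_FS^2/b\to\sigma^2$, the first claim follows.

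A bounded stationary sequence with summable strong mixing coefficients and $\sigma^2>0$ satisfies the central limit theorem \citep[Theorem~18.5.4]{ibragimov1971}. Here those coefficients are at most $\beta_n$. Hence $Z/\sqrt b$ converges in law to $N(0,\sigma^2)$, and $\liminf\E_F|Z|/\sqrt b\ge\sigma\sqrt{2/\pi}>\sigma/2$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\sum_n\beta_n<\infty$, $\sigma^2>0$ and $\eta\in(0,1)$. There exist $b\ge1$, $a>0$ and a bounded $V\ge0$ with $F(V)>0$ and
\begin{equation}\label{eq:eff}
ba^2/F(V)\ge(1-\eta)\sigma^2
\end{equation}
such that the following holds. For all small $\theta>0$ there are laws $Q^1,\dots,Q^b$, with densities $L^r_n$ relative to $\Prob_F$ on $\F_n$, such that:
\begin{enumerate}[(i)]
\item $Q=b^{-1}\sum_rQ^r$ is stationary and $\E_QY_1=\mu+\theta a$;
\item for each $n$, $\log L_n^r$ is bounded and tends uniformly to zero as $\theta\to0$;
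\item if $t\ge1$ and $t\equiv r\pmod b$, then $\E_F[-\log(L^r_{t+b}/L^r_t)\mid\F_t]\le(1+\eta)\theta^2V(X_t)/2$.
\end{enumerate}
If $P$ is reversible, we can take $b=1$ and $Q$ the law of a reversible chain. In that case, with $L_0=1$, we also have $|L_t/L_{t-1}-1|\le C\theta$ for all $t\ge1$ and a constant $C$.
\end{lemma}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:log}
-\log(1+z)\le-z+\frac{z^2}{2(1-|z|)},\qquad |z|<1 .
\end{equation}
Apply Lemma~\ref{lem:block} with $f=\theta Z$. Let $V(x)=\E_F[Z^2\mid X_0=x]$. Since $\E_F[Z\sum_tY_t]=\E_FZ^2$, (i) holds with $a=F(V)/b$. Thus $ba^2/F(V)=\E_FZ^2/b$, and Lemma~\ref{lem:Z} gives \eqref{eq:eff} for large $b$. The density $L^r_n$ is a conditional expectation of a product of at most $n+1$ factors in $[1-\theta b,1+\theta b]$, which gives (ii). In (iii), the ratio equals $1+\theta Z(X_t,\dots,X_{t+b})$ and $Z$ has conditional mean zero, so \eqref{eq:log} applies.

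For reversible $P$, let $\phi=\sum_{k=0}^{\ell-1}(P^kg-\mu)$, which is bounded and has $F(\phi)=0$. The probability measure
\[
\{1+\theta\phi(x)+\theta\phi(y)\}\,F(dx)P(x,dy)
\]
is symmetric, so it defines a stationary reversible chain $Q$. Its densities satisfy
\[
L_1=1+\theta(\phi+P\phi)(X_1),\qquad
\frac{L_{t+1}}{L_t}=1+\theta\,\frac{\phi(X_{t+1})-P\phi(X_t)}{1+\theta(\phi+P\phi)(X_t)} .
\]
This gives (ii) and the bound $C\theta$. With \eqref{eq:log} it gives (iii) for $V=P(\phi^2)-(P\phi)^2$. Part (i) holds with $a=\sum_{k=0}^{\ell-1}\{\Upsilon(k)+\Upsilon(k+1)\}$. Finally, $\phi-P\phi=g-P^\ell g$ and $P$ is self-adjoint, so
\[
F(V)=F\big((\phi-P\phi)(\phi+P\phi)\big)=a-\sum_{k=\ell}^{2\ell-1}\{\Upsilon(k)+\Upsilon(k+1)\}.
\]
Both $a$ and $F(V)$ tend to $\sigma^2$ as $\ell\to\infty$, which gives \eqref{eq:eff}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ballot}}

Let $S_n=\sum_{t=1}^n(Y_t-u)$ with $S_0=0$. Put $A_n=\min_{1\le k\le n}S_k$ and $I_n=\min_{0\le k\le n}S_k$. Since $A_n\le S_1\le1$ and $U$ is uniform,
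\[
\Prob_F(T>n)=\Prob_F(A_n>U)=\E_FA_n^+=\E_FA_n-\E_FI_n .
\]
Now $A_n=S_1+\min_{0\le k\le n-1}(S_{k+1}-S_1)$, so stationarity gives $\E_FA_n=\mu-u+\E_FI_{n-1}$. By induction $W_n=S_n-I_n$. Therefore
\[
\Prob_F(T>n)=\mu-u+\E_FI_{n-1}-\E_FI_n=\E_FW_n-\E_FW_{n-1}.
\]
This is at least $\mu-u$ because $I_n\le I_{n-1}$. Letting $n\to\infty$ and using Assumption~\ref{ass:disp} gives $\Prob_\nu(T=\infty)\ge(\mu-u)/K$. Independence of the chains gives \eqref{eq:safe}.\qed

\subsection{Proof of Theorem~\ref{th:length}}

Since $T$ is nonincreasing in $u$, we may take $u=\mu+\epsilon$. If $u>1$ then $T=1$, so assume $u\le1$. All expectations are under $\Prob_F$. The variance of $S_n$ is $O(n)$, so $\Prob(T>n)\le\Prob(S_n>0)\to0$. By Theorem~\ref{th:ballot}, $\E W_n/n\to0$ and $\E W_n$ increases to $\E T-1$.

Write $\zeta_n=Y_n-u$, $h_n=h(X_n)$ and $R_n=W_n-W_{n-1}-\zeta_n$. Then
\[
0\le R_n\le1,\qquad W_nR_n=0,\qquad \E R_n=\epsilon+\Prob(T>n).
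\]
Let $H_n=W_n^2+2W_nh_n$ and $H_0=0$. From $W_n^2+R_n^2=(W_{n-1}+\zeta_n)^2$ we obtain
\[
H_n-H_{n-1}=2W_{n-1}(\zeta_n+h_n-h_{n-1})+(\zeta_n^2+2\zeta_nh_n)-R_n^2+2R_nh_n ,
\]
where the first term is zero for $n=1$.

We take expectations term by term. As $h=Pg-\mu+Ph$, the first term has mean $-2\epsilon\E W_{n-1}$. As $F(h)=0$, the second has mean $\sigma^2+\epsilon^2$. Next, $\E R_n^2\ge(\E R_n)^2\ge\epsilon^2$. For the last term, $R_nh_n\le aR_n+(h_n-a)^+$ for any $a\ge0$. Thus
\[
\E H_n-\E H_{n-1}\le-2\epsilon\E W_{n-1}+\sigma^2+2a\E R_n+2F\big((h-a)^+\big).
\]
Average this over $n=1,\dots,k$. We have $\E H_k/k\ge-2\E[(W_k/k)|h_k|]$. The right side tends to zero, because $0\le W_k/k\le1$, $\E W_k/k\to0$, and $h_k$ has a fixed integrable law. Letting $k\to\infty$ gives
\[
2\epsilon(\E T-1)\le\sigma^2+2a\epsilon+2F\big((h-a)^+\big).
\]
Take the infimum over $a$.\qed

\subsection{Proof of Theorem~\ref{th:upper}}

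The first retained state has law $\nu P^w$, and $F\le K\nu P^w$. If $\mu\ge v$ then $\mu-u\ge\Delta/2$, so \eqref{eq:safe} gives (a). Part (b) is Theorem~\ref{th:length} with $\epsilon=\Delta/2$.

For (c), the joint law of the $m$ retained paths differs from that of $m$ stationary paths, in total variation, by at most
\[
d=m\|\nu P^w-F\|_{\TV}=O\big(\Delta^{\xi-1}\log^\xi(1/\Delta)\big).
\]
Therefore $\E N\le mw+m\E_FT+Bd$. The first and last terms are $o(\Delta^{-2})$. By Theorem~\ref{th:length}, the middle term is at most $\{2K\sigma^2\log(1/\alpha)+o(1)\}\Delta^{-2}$. By Markov's inequality, the probability of not certifying is at most $m\E_FT/B+d$, which tends to zero.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We compare the fixed sampler with one in which a hidden fraction $1/K$ of the chains has mean $v$. The remaining chains are arranged to cancel this change exactly during the first $J$ draws, so that frequent restarts gain nothing.

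\medskip\noindent\emph{The alternative.}
Fix $\eta\in(0,1)$ with $1+\eta\le K$, and take $b,a,V$ from Lemma~\ref{lem:tilt}. Use its reversible version if $P$ is reversible. Choose $J\ge b$ such that
\begin{equation}\label{eq:J}
\|V\|_\infty\sum_{t>J-b}\beta_{\lfloor\eta t\rfloor}\le\eta F(V).
\end{equation}
Put $\theta=\Delta/a$, so that $\E_QY_1=v$, and put $L_n=b^{-1}\sum_rL_n^r$. For small $\Delta$, all $L^r_J\le1+\eta$. Hence
\[
Q'=Q/K+(1-L_J/K)\,\Prob_F
\]
is a probability law with $Q\le KQ'$. By Lemma~\ref{lem:realize}, the rule certifies with probability at most $\alpha$ under $Q'$.

The density of $Q'$ on $\F_n$ is $\Lambda_n=1+(L_n-L_{n\wedge J})/K$, which equals one for $n\le J$. For $n>J$, with $q_r=L^r_J/(Kb)$, it is the convex combination
\[
\Lambda_n=\Big(1-\sum_rq_r\Big)+\sum_rq_r\,\frac{L^r_n}{L^r_J}.
\]
By convexity of $-\log$, for every $n\ge0$,
\begin{equation}\label{eq:jensen}
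-\log\Lambda_n\le\sum_{r=1}^bq_r\sum_{t\ge J}1\{n>t\}\Big(-\log\frac{L^r_{t+1}}{L^r_t}\Big).
\end{equation}

\medskip\noindent\emph{Information in one chain.}
Assume for now that $N$ is bounded. Let $n_s$ be the final length of chain $s$, with $n_s=0$ if it is never started. Expectations refer to the fixed sampler. Let $\mathcal G_t$ be generated by $X_{s,1},\dots,X_{s,t}$, the whole paths of the other chains, and the rule's random numbers. The event $\{n_s>t\}$ belongs to $\mathcal G_t$, and chain $s$ is Markov with respect to this filtration. In particular, $\{n_s\ge1\}$ is independent of chain $s$.

Let $\kappa^r_t=\E[-\log(L^r_{t+1}/L^r_t)\mid\mathcal G_t]$, which is nonnegative by Jensen's inequality. For $t\ge J$, the weight $q_r$ is $\mathcal G_t$-measurable and at most $(1+\eta)/(Kb)$. So \eqref{eq:jensen} gives
\[
\E[-\log\Lambda_{n_s}]\le\frac{1+\eta}{Kb}\sum_{r=1}^b\sum_{t\ge J}\E\big[1\{n_s>t\}\kappa^r_t\big].
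\]
For each $r$, group the times $t$ into blocks $[t',t'+b)$ with $t'\equiv r\pmod b$. Only blocks with $t'>J-b$ occur. Since $\kappa^r_t\ge0$, we may complete the first block and replace $1\{n_s>t\}$ by $1\{n_s>t'\}$. Apply Lemma~\ref{lem:tilt}(iii). As $r$ varies, each $t'>J-b$ occurs once, so
\begin{equation}\label{eq:info}
\E[-\log\Lambda_{n_s}]\le\frac{(1+\eta)^2\theta^2}{2Kb}\sum_{t>J-b}\E\big[1\{n_s>t\}V(X_{s,t})\big].
\end{equation}

The rule might try to keep only those chains on which $V$ is large. To bound this effect, let $k=\lfloor\eta t\rfloor$, use $1\{n_s>t\}\le1\{n_s>t-k\}$, and condition on $\mathcal G_{t-k}$. This gives
\begin{align*}
\E\big[1\{n_s>t\}V(X_{s,t})\big]&\le\E\big[1\{n_s>t-k\}P^kV(X_{s,t-k})\big]\\
&\le F(V)\,\Prob\big(n_s>(1-\eta)t\big)+\|V\|_\infty\beta_k\,\Prob(n_s\ge1).
\end{align*}
By \eqref{eq:J}, the sum in \eqref{eq:info} is at most $\{(1-\eta)^{-1}+\eta\}F(V)\,\E n_s$.

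\medskip\noindent\emph{Conclusion.}
We finish with the usual change of measure for sequential experiments \citep{wald1947,kaufmann2016}. The likelihood ratio of $Q'$ to $\Prob_F$, on the states drawn and the rule's random numbers, is the product over chains of $\Lambda_{n_s}$. Let $\gamma_\Delta$ be the probability of certifying on the fixed sampler, which exceeds $\alpha$ for small $\Delta$. The data-processing inequality and \eqref{eq:eff} give
\[
\kl(\gamma_\Delta,\alpha)\le\sum_s\E[-\log\Lambda_{n_s}]
\le\frac{(1+\eta)^2\{(1-\eta)^{-1}+\eta\}}{1-\eta}\cdot\frac{\Delta^2\,\E N}{2K\sigma^2}.
\]
If $N$ is unbounded, force the rule to halt without certifying after $N_0$ draws. This preserves honesty and does not increase $N$. Letting $N_0\to\infty$ gives the same inequality. Finally let $\Delta\to0$ and then $\eta\to0$.\qed

\subsection{Proof of Theorem~\ref{th:shape}}

\emph{Part (a).} This is the hidden-set argument of \citet[Section~2.1]{bandyopadhyay2001}. Adjoin an absorbing state with $g=1$, and let $D$ be the law of the path that stays there. Since $\sigma^2>0$, we have $\mu<1$. With $q=\Delta/(1-\mu)\le1$, put
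\[
Q=(1-q)\Prob_F+qD,\qquad Q'=(1-q/K)\Prob_F+(q/K)D .
\]
Then $Q$ is stationary with mean $v$, it is reversible if $P$ is, and $Q\le KQ'$. Let $m_0=\lfloor K/(2q)\rfloor$. Under $Q'$, the first $m_0$ chains all come from $\Prob_F$ with probability $(1-q/K)^{m_0}\ge1/2$. Lemma~\ref{lem:realize} gives $\alpha\ge\Prob(\mathcal C,\ M\le m_0)/2$.

\emph{Part (b).} Let $b=\lfloor c_K\sigma^2/\Delta^2\rfloor$ and $\theta=\min(\sqrt K-1,1)/2$, so that $c_K=\theta^2/4$. Apply Lemma~\ref{lem:block} with
\[
f=\theta\big\{\operatorname{sgn}Z-\E_F[\operatorname{sgn}Z\mid X_0,X_b]\big\}.
\]
Then $0\le1+f\le\sqrt K$. Also $\E_F[f\sum_tY_t]=\E_F[fZ]=\theta\,\E_F|Z|$. By Lemma~\ref{lem:Z}, for small $\Delta$,
\[
\E_QY_1\ge\mu+\frac{\theta\sigma}{2\sqrt b}\ge\mu+\Delta .
\]
Two blocks cover the times $1,\dots,b$, so the density $L_b$ of $Q$ on $\F_b$ is at most $K$. Hence $Q'=Q/K+(1-L_b/K)\Prob_F$ is a probability law with $Q\le KQ'$, and it equals $\Prob_F$ on $\F_b$. The event $\mathcal C\cap\{n_{\max}\le b\}$ has the same probability under both laws. By Lemma~\ref{lem:realize}, that probability is at most $\alpha$.

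\emph{Part (c).} With equal lengths, $N=Mn_{\max}$. The event in (c) is therefore contained in the union of the events in (a) and (b).

\emph{The reversible case.} The proof of (a) applies unchanged. Take the reversible law $Q$ of Lemma~\ref{lem:tilt} with $\eta=1/2$ and $\theta=\Delta/a$. Let $t_*=\inf\{t:L_t>\sqrt K\}$ and fix $n$. For small $\Delta$ we have $L_{t_*\wedge n}\le\sqrt K(1+C\theta)\le K$. Thus
\[
Q'=Q/K+(1-L_{t_*\wedge n}/K)\,\Prob_F
\]
is a probability law with $Q\le KQ'$. Its density on $\F_n$ equals one on $\{t_*>n\}$. By Lemma~\ref{lem:realize} and a union bound over chains,
\[
\Prob(\mathcal C,\ M\le\Delta^{-3},\ n_{\max}\le n)\le\alpha+\Delta^{-3}\,\Prob_F(t_*\le n).
\]
Now $\log L_t\le\sum_{i\le t}(L_i/L_{i-1}-1)$, which is a martingale with increments bounded by $C\theta$. The maximal Azuma--Hoeffding inequality gives
\[
\Prob_F(t_*\le n)\le\exp\{-(\log K)^2/(8nC^2\theta^2)\}.
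\]
This is at most $\Delta^4$ for $n=\lfloor c'\Delta^{-2}/\log(1/\Delta)\rfloor$ with a small constant $c'>0$. Put $c=c'K(1-\mu)/2$. For small $\Delta$, a run with equal lengths and $N\le c\Delta^{-3}/\log(1/\Delta)$ has $M\le\Delta^{-3}$. It also has either $M\le K(1-\mu)/(2\Delta)$ or $n_{\max}\le n$. Together with (a), this gives the bound $3\alpha+\Delta$.\qed

\subsection{Proof of Theorem~\ref{th:width}}

\emph{Part (a).} Condition on the pilot mean in round $j$. If $|\bar{\bar Y}-\mu|\ge\Delta$, one of the two claims is false. That claim is certified with probability at most $\alpha e^{-j}$. Sum over $j$.

\emph{Part (b).} Fix $\eta\in(0,1/2)$. Below, $C$ depends only on $\eta$, $K$ and the sampler. Replacing the $3m_j$ retained paths of round $j$ by stationary paths changes their law in total variation by at most
\[
d_j=3m_j\|\nu P^{w_j}-F\|_{\TV}\le C(\lambda+j)2^{-j\xi}\Delta^{\xi-1}\log^\xi(1/\Delta).
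\]
For stationary paths, $\bar{\bar Y}$ has variance at most $C/(m_jn_j)$. Hence $|\bar{\bar Y}-\mu|>\eta\Delta$ with probability at most $C2^{-j}\lambda^{-1/2}$. Outside this event, Theorem~\ref{th:length} applies to both $g$ and $1-g$ with $\epsilon=(1/2-\eta)\Delta$. In each of the two calls, the expected sum of the return times is then at most
\[
\frac{m_j}{\Delta}\Big(\frac{\sigma^2}{1-2\eta}+e(\Delta)\Big),
\]
where $e(\Delta)$ is bounded, does not depend on $j$, and tends to zero with $\Delta$. By Markov's inequality, round $j$ fails with probability at most $d_j+C2^{-j}\lambda^{-1/4}$. This tends to zero as $j\to\infty$, so the rule stops with probability one.

Now fix $\lambda$, and take $\Delta$ so small that $\sup_jd_j$, $e(\Delta)$ and $w\Delta$ are all at most $\lambda^{-1/2}$. Each round then fails with probability at most $C\lambda^{-1/4}$. The cost of round $j$ has four parts: the warm-up $3m_jw_j$, the pilot $m_jn_j$, the return times bounded above, and at most $2B_j$ on exceptional events of probability at most $C\lambda^{-1/2}$. Its mean is therefore at most
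\[
\frac{m_j}{\Delta}\Big(\frac{2\sigma^2}{1-2\eta}+C2^j\lambda^{-1/4}\Big).
\]
The rounds are independent, so
\[
\Delta^2\,\E N\le\sum_{j\ge1}(C\lambda^{-1/4})^{j-1}\{2K(\lambda+j)+1\}\Big(\frac{2\sigma^2}{1-2\eta}+C2^j\lambda^{-1/4}\Big).
\]
Divide by $\lambda$ and let $\lambda\to\infty$. Only the term $j=1$ contributes, and its limit is $4K\sigma^2/(1-2\eta)$. Let $\eta\to0$.

\emph{Part (c).} Let $\mu_0$ be the mean of the fixed sampler. For each $\Delta$, one of the events $\{\hat\mu\le\mu_0\}$ and $\{\hat\mu\ge\mu_0\}$ has probability at least $1/2$. Passing to subsequences and replacing $g$ by $1-g$ if necessary, assume it is the first. The rule that certifies when $\hat\mu\le\mu_0$ is honest for $v=\mu_0+\Delta$, by property (a). Apply Theorem~\ref{th:lower} with $\gamma=1/2$, and use $2\kl(1/2,\alpha)\ge\log(1/(4\alpha))$.\qed

\subsection{Proof of Theorem~\ref{th:vector}}\label{app:vector}

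Let $G_n(r)=\E_F(\|\bar Y_n-c\|-r)^+$. The mean $\bar Y_{2n}$ is the average of two variables distributed as $\bar Y_n$, so convexity gives $G_{2n}\le G_n$. Since $8AK>e$, the function $n(r)$ is nonincreasing for $r>\Delta/2$. Choose $1=r_0>\dots>r_k=\Delta/2$ so that $n(r)$ takes a constant value $\ell_j$ on $(r_j,r_{j-1})$. Under $\Prob_F$, the probability of a flag is
\[
\int_{\Delta/2}^1\Prob_F(\|\bar Y_{n(r)}-c\|>r)\,dr
=\sum_{j=1}^k\{G_{\ell_j}(r_j)-G_{\ell_j}(r_{j-1})\}
\ge G_{\ell_k}(\Delta/2)\ge\|\mu-c\|-\frac\Delta2 .
\]
The first inequality uses $G_{\ell_j}\le G_{\ell_{j-1}}$ and $G_{\ell_1}(1)=0$. The second is Jensen's inequality.

If $\|\mu-c\|\ge\Delta$, the probability of a flag under $\nu$ is therefore at least $\Delta/(2K)$. By Chernoff's bound, at most $m\Delta/(4K)$ flags occur with probability at most $e^{-m\Delta/(16K)}\le\alpha$.

The cost bound follows from $n(r)\le1+8\omega^2r^{-2}\log(32AKr^2/\Delta^2)$ and
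\[
\int_{\Delta/2}^\infty r^{-2}\log(32AKr^2/\Delta^2)\,dr=\frac2\Delta\{2+\log(8AK)\}.
\]

If $\|\mu-c\|\le\Delta/4$, a flag at $U=r$ requires $\|\bar Y_{n(r)}-\mu\|>r/2$. Under the tail condition, this has probability at most $\Delta^2/(32Kr^2)$. Integrating over $r>\Delta/2$ bounds the probability of a flag by $\Delta/(16K)$. Put $\kappa=m\Delta/(16K)\ge\log(1/\alpha)$. By Chernoff's bound, more than $4\kappa$ flags occur with probability at most $(e^3/4^4)^\kappa\le\alpha$.\qed

\medskip
It remains to check the tail condition for the maximum norm under uniform ergodicity. Let $D=1+2\sup_x\sum_{k\ge1}\|P^k(x,\cdot)-F\|_{\TV}$. For each coordinate,
\[
\sum_{t=1}^n(Y_t-\mu)=\sum_{t=2}^n\{Y_t-\mu+h(X_t)-h(X_{t-1})\}+\{Y_1-\mu+h(X_1)-h(X_n)\}.
\]
The first sum is a martingale, and each term in braces is bounded by $D$. The Azuma--Hoeffding inequality and $\{(nx-D)^+\}^2\ge n^2x^2/2-D^2$ give the tail bound $4e^{-nx^2/(4D^2)}$. A union bound gives $A=4p$ and $\omega=2D$.

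\end{document}
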